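# Optimal Cost and Time for Collaborative Search under Static and Dynamic Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the synchronous billboard model of Awerbuch, Patt-Shamir, Peleg and Tuttle. There are $n$ players, an $\alpha$ fraction of them honest, and $m$ objects, a $\beta$ fraction of them good. Each honest player must find a good object. A probe costs one unit and reveals whether an object is good, while using the billboard and skipping a probe are free. For $m=n$, those authors obtained expected individual cost and time $O(\frac1\alpha\frac{\log n}{\log\log n})$, against a lower bound of $\Omega(\frac1\alpha)$ when one object is good.

We determine, up to constant factors and for all known $\alpha$ and $\beta$, which pairs of expected cost and expected time are achievable. The optimal cost is $\Theta(\min\{\frac1\beta,\frac1{\alpha\beta n}+\frac1\alpha\})$, with no logarithmic factor. The optimal time depends on when players are corrupted. If the adversary may corrupt players between rounds, there is a trade-off, for which we prove matching bounds. For example, with $m=n$, one good object and $\alpha=\frac12$, the optimal time at cost $O(\kappa)$ is $\Theta(\log n/\log\kappa)$ for $2\le\kappa\le\log n$. If the dishonest players are fixed in advance, there is no trade-off: one algorithm, whose players also post short random labels, is optimal in both measures. In the same example it takes $O(1)$ probes and $O(\log^*n)$ rounds.

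## 1 Introduction

Buyers in an online market can save one another many bad purchases by publishing their experience. The difficulty is that some reports are written by colluding liars, who may be the majority. In this paper we ask how much an honest buyer must spend, and how long it must wait, before it finds a good product.

### 1.1 Our model

We use the model of Awerbuch, Patt-Shamir, Peleg and Tuttle [5]. There are $n$ players and $m$ objects, of which $\beta m$ are good. In each round a player may probe one object and write on a public billboard. At least $\alpha n$ players are honest, and the rest are Byzantine. The *cost* of a player is its number of probes, and its *time* is the number of rounds until it finds a good object.

The main theorem of [5] (Theorem 4 there) states that their algorithm DISTILL has expected time, and hence expected cost,
$$O\Big(\frac1{\alpha\beta n}+\frac1\alpha\cdot\frac{\log n}{\Delta}\Big),\qquad \Delta=\log\Big(\frac1{1-\alpha}+\log n\Big).$$
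Their lower bounds lack the factor $\log n/\Delta$, and they leave the gap open.

In [5] the set of honest players is fixed. We call this *static* corruption. We also consider the stronger *dynamic* adversary, which may take over players between rounds, for instance just after they have earned some credibility.

### 1.2 Our results

We close the gap for both adversaries and all values of the parameters. The table shows the case of $m=n$, one good object and $\alpha\le\frac12$. The bounds in each of the last two rows are attained simultaneously.

| | Expected cost | Expected time |
|---|---|---|
| DISTILL [5] | $O(\frac1\alpha\frac{\log n}{\log\log n})$ | $O(\frac1\alpha\frac{\log n}{\log\log n})$ |
| Lower bound of [5] | $\Omega(\frac1\alpha)$ | $\Omega(\frac1\alpha)$ |
| Dynamic corruption, any $\kappa\ge\frac2\alpha$ | $O(\kappa)$ | $\Theta\big(\frac1\alpha+\frac{\log n}{\log(2+\alpha\min\{\kappa,\log n\})}\big)$ |
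| Static corruption | $\Theta(\frac1\alpha)$ | $\Theta(\frac1\alpha+\log^*n)$ |

Thus the lower bound of [5] on cost is tight, even against the stronger adversary. Section 3 proves two new lower bounds on time. Section 4 gives the algorithm for dynamic corruption, and Section 5 gives the algorithm for static corruption. If a probe is compulsory in every round, then cost equals time and our time bounds (with $\kappa=\infty$) give the optimal cost.

To see where the trade-off comes from, take $m=n$ and $\alpha=\frac12$. For $R$ rounds, let each player probe a random candidate object with probability $q$. Give each candidate an account into which its recommendations are paid. In each round, charge it a toll somewhat below the expected income of a good object, and drop it when the account is overdrawn. The tolls of a round total $\Theta(qn)$, however few candidates remain, and the adversary has only $O(n)$ to spend. So in an average round it can save only an $O(1/(qR))$ fraction of the candidates. Since $\kappa=qR$ is the cost of a player, about $\log n/\log\kappa$ rounds suffice.

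A dynamic adversary can force this many rounds on every algorithm. A static adversary cannot, because a randomly formed committee keeps its share of honest members after its membership is published.

The algorithm for dynamic corruption uses positive reports only. This answers, for that adversary, the question in [5] of whether negative reports help: they improve neither cost nor time by more than a constant factor.

### 1.3 Related work

The billboard search problem was introduced in an asynchronous setting, with total cost as the measure [3], and was applied to recommendation systems in [4]. The closest work is [5], and we know of no published improvement of its main theorem. From it we take the rule of one vote per player, the final step of following a random player's vote, and the use of the inequality of means to turn a vote budget into a bound on rounds. Awerbuch and Kleinberg [2] study resources whose quality changes over time and obtain polylogarithmic convergence time.

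Our static algorithm uses Feige's lightest-bin idea [7]. Selection protocols with about $\log^*n$ rounds are known in the full-information model, both for an honest majority [7, 10] and for a dishonest one [8]. Committees described by expanding graphs also come from that literature. Those protocols select a random element, whereas we must retain a particular unknown object, with players who leave as soon as they find it. Discarding players to raise the honest fraction resembles player elimination in secure computation [9].

Agarwal, Agarwal, Assadi and Khanna [1] showed that $\Theta(\log^*n)$ rounds of adaptivity are needed to find the most biased of $n$ coins with the optimal number of tosses. Our static lower bound reduces to a noisy search problem of this kind. Our dynamic lower bound builds on a standard device of robust statistics, in which different distributions are contaminated until they coincide (see, e.g., [6]). We prove both bounds directly.

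## 2 Model

### 2.1 System environment

There are $m$ objects, of which $\beta m\ge1$ are good. A probe has unit cost and tells the player whether the object is good. This is the *local testing* model of [5]. The billboard is append-only, and every post carries its author and its round.

In a round, an active player reads the posts of earlier rounds, flips private coins, may probe one object, and may post a message. An honest player who probes a good object posts it and halts. This post is its *vote*. Our algorithms count only the first vote of each player and ignore malformed posts. They use no shared coins and no cryptography. Local computation is free. Except in Section 5.1, the algorithms know $\alpha$ and $\beta$, as DISTILL does.

### 2.2 Player models

The adversary corrupts at most $(1-\alpha)n$ players, where $\alpha n$ is an integer and $1\le\alpha n<n$. It knows the good objects and all coins flipped so far. It chooses the posts of corrupted players after seeing the honest posts of the same round.

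- A *static* adversary chooses the corrupted players before the execution. This includes the adaptive Byzantine adversary of [5].
- A *dynamic* adversary may also corrupt players at the start of any round, before that round's coins are flipped. A player is honest until it is corrupted, and its earlier posts remain.

### 2.3 Measures of performance

The time and cost of a player are counted until it halts or is corrupted. The *time* and *cost* of an algorithm are the suprema of the corresponding expectations over all instances, adversaries and players.

Logarithms are to base 2, and $\log^*y$ is the number of applications of $\log$ that bring $y$ to at most 1. For $y\ge1$,
$$\log^*(2^y)=\log^*y+1,\qquad \log^*(2y)\le\log^*y+1,\qquad\log^*(y^2)\le\log^*y+1.\tag{1}$$

**Notation 1.** *Let*
$$Q_0=\frac1{\alpha\beta n}+\frac1\alpha,\qquad Q=\min\Big\{\frac1\beta,Q_0\Big\},\qquad L=\log\frac1\beta,$$
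$$\Gamma(\kappa)=\frac{L}{\log\big(2+\frac{\alpha}{1-\alpha}\min\{\kappa,L\}\big)},$$
$$X=\min\Big\{n,\ \beta n+\frac1{1-\alpha}\Big\},\qquad\Lambda=\log^*n-\log^*X.$$

All hidden constants are absolute. We use the Chernoff bound in the form $\mathbf P[Z<(1-\eta)\mu]\le e^{-\eta^2\mu/2}$, where $Z$ is a sum of independent indicators with mean at least $\mu$.

## 3 Lower Bounds

The bounds in this section allow arbitrary messages. We first recall what is known.

**Theorem 2** ([5, Theorems 1 and 2]). *Against static adversaries, every algorithm has cost $\Omega(\frac1{\alpha\beta n})$ and cost $\Omega(\min\{\frac1\alpha,\frac1\beta\})$. Hence its cost and its time are $\Omega(Q)$.*

In our first bound, the adversary hides the good objects in a shrinking random family of decoys. It corrupts just enough players in each round to make all members of the family look alike.

**Theorem 3.** *Let $1\le\kappa\le\infty$. An algorithm with cost at most $\kappa$ against dynamic adversaries has time $\Omega(Q+\Gamma(\kappa))$ against them.*

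**Proof:** Put
$$k=\min\{\kappa,L\},\quad\rho=\min\{1,32\alpha\},\quad K=\Big\lceil400\Big(1+\frac{\rho k}{1-\alpha}\Big)\Big\rceil,\quad T=\Big\lfloor\frac L{\log K}\Big\rfloor.$$
Since $\Gamma(\kappa)=O(T+1)$, by Theorem 2 it suffices to prove a bound of $\Omega(T)$ when $T\ge1$. In that case $k\ge1$.

Let $D_0$ be a family of $K^T\le1/\beta$ disjoint blocks of $\beta m$ objects each. For $t=1,\dots,T$, let $D_t$ be a uniformly random subfamily of $D_{t-1}$ of size $K^{T-t}$. Write $D_T=\{g\}$. The good objects are those of block $g$.

The *record* of a player in a round is a pair $(\omega,o)$, where $\omega$ denotes its fresh coins, and $o$ is 1 if it probed a good object and 0 otherwise. The adversary invents records for the corrupted players and has them post what the algorithm prescribes for those records. The *transcript* is the list of all records so far. A player is *live* if none of its records has $o=1$. For a live player $u$, the transcript before round $t$ determines the law $\mu$ of $\omega$ and the probe, if any, to which each $\omega$ leads. Let $\pi_{u,t}(D)$ be the probability that $u$ probes a block of $D$, and let $\pi_{u,t}$ be the probability that it probes at all.

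*An ideal adversary.* We first ignore the limit on corruptions. Initially each player is left honest independently with probability $\rho$. Let $H$ be the resulting honest set. We maintain the following invariant: given the chain $(D_t)$ and the transcript, the live players are honest independently, with probabilities $p_u\in\{0,\rho\}$ determined by $g$ and the transcript.

In round $t$, for each live $u$, let $Z=1+\rho\,\pi_{u,t}(D_t)\le2$. Define a probability distribution on records by
$$\nu(\omega,0)=\frac{\mu(\omega)}Z,\qquad\nu(\omega,1)=\frac{\rho\,\mu(\omega)}Z\cdot\mathbf 1[\omega\text{ leads to a probe in }D_t].$$
Let $\sigma$ be the law of a truthful record. Since $g\in D_t$ and $p_u\le\rho\le1$, we have $(p_u/Z)\sigma\le\nu$.

If $u$ is honest, the adversary selects it for corruption with probability $1-1/Z$. If $u$ is corrupted after this step, its record is drawn from the distribution proportional to $\nu-(p_u/Z)\sigma$. All these choices are independent across players.

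Given the chain and the earlier transcript, the new records are therefore independent, each with its law $\nu$. Given also a record $(\omega,0)$, player $u$ is honest with probability $(p_u/Z)\sigma(\omega,0)/\nu(\omega,0)$. This equals 0 if $\omega$ leads to a probe in $g$, and $p_u$ otherwise. So the invariant is preserved.

The law $\nu$ depends on the chain only through $D_t$. Hence, given $D_0,\dots,D_{t-1}$ and the transcript before round $t$, the block $g$ is uniform in $D_{t-1}$. Let $I_{u,t}$ indicate that $u$ is honest and live just before the selections of round $t$. By the invariant,
$$\sum_{t=1}^T\mathbf E[I_{u,t}\,\pi_{u,t}(\{g\})]\le\sum_{t=1}^T\frac\rho{|D_{t-1}|}\le\frac{2\rho}K.\tag{2}$$

*The real adversary.* It imitates the ideal one for $T$ rounds, unless the initial corruptions or the selections of some round would leave fewer than $\alpha n$ honest players. In that case it *gives up* and carries out neither these corruptions nor any later ones. Let $I'_{u,t}$ equal $I_{u,t}$ if it has not given up before the selections of round $t$, and 0 otherwise.

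Conditioned on $H$ and $g$, this is a legal adversary for a fixed instance, so each player has expected cost at most $\kappa$. A player is selected with probability at most $\frac12$, before it flips its coins. Also $T\le L$ and $\mathbf P[u\in H]=\rho$. Together these give
$$\sum_{t=1}^T\mathbf E[I'_{u,t}\,\pi_{u,t}]\le2\rho k.\tag{3}$$

Given $g$, the families $D_0,\dots,D_{t-1}$ and the whole execution before round $t$, each block other than $g$ lies in $D_t$ with probability at most $1/K$. Let $Y$ count the selections in rounds $1,\dots,T$, up to and including the round of giving up, if any. Since $1-1/Z\le\rho\,\pi_{u,t}(D_t)$, inequalities (2) and (3) yield
$$\mathbf E[Y]\le\rho n\Big(\frac{2\rho}K+\frac{2\rho k}K\Big)\le\frac{\rho(1-\alpha)n}{100}.$$

With probability at least $1-e^{-4}-0.04-0.04>0.9$, all of the following hold.

- $|H|\ge\rho n/2$. This is trivial if $\rho=1$. Otherwise $\rho n\ge32$ and the Chernoff bound applies.
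- $Y\le\rho(1-\alpha)n/4$, by Markov's inequality.
- At most $\rho n/8$ honest players find a good object in the ideal execution, by (2) and Markov's inequality.

The first two imply $|H|-Y\ge\alpha n$, both when $\rho=1$ (so that $|H|=n$) and when $\rho=32\alpha$. So the adversary never gives up. At least $|H|-3\rho n/8\ge|H|/4$ players are then honest and active after round $T$. By averaging, we can fix $g$, $H$ and $u\in H$ so that $u$ is never corrupted and is active after round $T$ with probability at least $0.2$. □

A static adversary cannot follow this strategy, but it can make every probe look slightly noisy.

**Theorem 4.** *Every algorithm has time $\Omega(Q+\Lambda)$ against static adversaries.*

**Proof:** By Theorem 2 we may assume $\Lambda\ge8$, so that $X=\beta n+1/(1-\alpha)$. Put
$$T=\lfloor(\Lambda-5)/3\rfloor,\qquad\varepsilon=\frac{1-\alpha}{20T},\qquad Y=20TX.$$
Take $K=\lfloor1/\beta\rfloor$ disjoint blocks of $\beta m$ objects, and make a uniformly random block good. Mark each pair (player, round $\le T$) independently with probability $\varepsilon$. Players with a mark are corrupted. They follow the algorithm, but reverse the outcome of their probe in marked rounds.

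Fix all the players' coins. Let $\mathbf P_i$ be the law of the perceived outcomes when block $i$ is good. Let $\mathbf P_0$ be their law when every probe appears good independently with probability $\varepsilon$. Let $N_t(i)$ be the number of probes to block $i$ in round $t$, which is determined by the earlier outcomes.

Set $A_0=0$ and $A_t=A_{t-1}+Y^{A_{t-1}+1}$. Let $\mathcal E_t(i)$ be the event that $N_s(i)\le A_s-A_{s-1}$ for all $s\le t$. On $\mathcal E_{t-1}(i)$, the likelihood ratio $\mathbf P_i/\mathbf P_0$ of the outcomes before round $t$ is at most $\varepsilon^{-A_{t-1}}\le Y^{A_{t-1}}$. Since $\sum_iN_t(i)\le n$ and $n/K\le2\beta n\le Y/(10T)$,
$$\frac1K\sum_i\mathbf E_i\big[N_t(i)\,\mathbf 1_{\mathcal E_{t-1}(i)}\big]\le Y^{A_{t-1}}\frac nK\le\frac{A_t-A_{t-1}}{10T}.$$
By Markov's inequality and a union bound over $t$, the good block receives at most $A_T$ probes in the first $T$ rounds with probability at least $0.9$.

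Let $z_t=\max\{A_t,Y\}\ge20$. Then $4z_t\le2^{2^{z_{t-1}}}$. Using (1) and $20T\le2^{T+4}$, we get
$$\log^*(4A_T)\le\log^*Y+2T\le\log^*X+3T+4<\log^*n.$$
Hence $A_T<n/4$.

By Markov's inequality, at most $(1-\alpha)n/2$ players are marked with probability at least $0.9$. So with probability at least $0.8$, the marking is legal and at least $n/4$ unmarked players are active after round $T$. This holds for every choice of coins. By averaging, we can fix a good block, a legal marking and an unmarked player who is active after round $T$ with probability at least $0.2$ over the coins. □

## 4 An Optimal Search Algorithm Under Dynamic Corruption

Probing uniformly random objects has cost and time at most $1/\beta$. In proving Theorems 5 and 10 we may therefore assume that $Q=Q_0$.

Algorithm TOLL appears in Figure 1. Given $\kappa\ge Q$, it uses the parameters
$$\tau=\lceil32Q_0\rceil,\qquad s=\Big\lceil\frac{64}\alpha+32\min\{\kappa,\Gamma(\kappa)\}\Big\rceil,\qquad R=s+\lceil3\Gamma(\kappa)\rceil.$$
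DISTILL starts a new count of votes every $\Theta(1/\alpha)$ rounds. In TOLL the balances carry over, so candidates can be dropped after every round, even when a good candidate expects far less than one vote per round.

> **Subroutine THIN$(h,q,R)$**, on candidates $i$ with integer weights $w_i\ge1$:
>
> Give each candidate $i$ the balance $4w_i$. In each of $R$ rounds, let $c$ be the total weight of the remaining candidates, and do the following if $c>0$.
> - Each player, with probability $q$, probes a candidate, choosing $i$ with probability $w_i/c$.
> - The balance of $i$ gains the number of new votes for $i$ and loses the toll $qhw_i/(2c)$.
> - Candidates with negative balance are deleted.
>
> **Subroutine ADVICE$(\tau)$:** In each of $\tau$ rounds, choose a uniformly random player and probe its vote, if it has one.
>
> **Main algorithm:** Repeat the following *attempt* until done.
> 1. For $\tau$ rounds, probe a uniformly random object. The objects that receive votes in these rounds become candidates, weighted by their numbers of such votes.
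> 2. Run THIN$(\alpha n/2,\ s/R,\ R)$.
> 3. If candidates remain, probe ten of them, drawn independently in proportion to weight. Then run ADVICE$(\tau)$.

**Figure 1.** *Algorithm TOLL. Weights and balances are computed from the billboard.*

**Theorem 5.** *For every $\kappa\ge Q$ there is an algorithm with cost $O(\kappa)$ and time $O(Q+\Gamma(\kappa))$ against dynamic adversaries. Its players post nothing but votes.*

Changing $\kappa$ by a constant factor changes $\Gamma(\kappa)$ by at most a constant factor. So Theorems 3 and 5 match along the whole curve, and $\kappa=Q$ matches Theorem 2. The two ends of the curve are as follows.

**Corollary 6.** *Let $m=n$, let one object be good, let $\alpha$ be constant, and let corruption be dynamic. Constant cost is achievable, and the optimal time at constant cost is $\Theta(\log n)$. The optimal time at unrestricted cost is $\Theta(\log n/\log\log n)$, and attaining it requires cost $(\log n)^{\Omega(1)}$.*

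For small $\alpha$, TOLL is also faster than the bound for DISTILL. At $m=n$ and $\alpha=1/\log n$, its time is $O(\log n)$, compared with $O(\log^2n/\log\log n)$.

Call the system *busy* while at least $\alpha n/2$ honest players are active. Call a round busy if this holds just after its corruptions. Once the system stops being busy it stays so, and more than $\alpha n/2$ players have voted for good objects. From then on, if $\tau\ge32/\alpha$, ADVICE$(\tau)$ fails for a given player with probability at most
$$(1-\alpha/2)^\tau\le e^{-16}.\tag{4}$$

We give the main argument first and the supporting lemmas afterwards.

**Proof of Theorem 5:** An attempt lasts at most $2\tau+R+10=O(Q+\Gamma(\kappa))$ rounds. Its expected cost to a player is at most $2\tau+s+10=O(\kappa)$. It suffices to show that, whatever happened earlier, a given player is still honest and active at the end of an attempt with probability less than $0.1$.

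Let $G$ be the total weight of the good candidates after Step 1. We exclude two events.

The first is that all rounds of Step 1 are busy, yet $G\le\beta n$. A busy round of Step 1 produces at least $\alpha\beta n/2$ honest votes in expectation, and $\tau\alpha\beta n/4\ge8(\beta n+1)$. By Lemma 7, this event has probability at most $e^{-4}$.

The second is that good candidates of total weight more than $G/2$ are deleted in busy rounds. By Lemma 8(a) and Markov's inequality, this has probability at most $2e^{-4}$.

Suppose neither event occurs. If some round of Steps 1 and 2 is not busy, then (4) applies. Otherwise $G>\beta n$, the remaining good weight is at least $G/2$, and the remaining bad weight is at most $G$ by Lemma 9. The ten probes of Step 3 then all fail with probability at most $(2/3)^{10}$. In total the failure probability is at most $3e^{-4}+(2/3)^{10}<0.1$. □

**Lemma 7.** *Suppose that, given the past, $Z_t$ is a sum of independent indicators with mean at least $\mu_t\ge0$, where $\mu_t$ is determined by the past. Then the probability that $\sum_{j\le t}(Z_j-\mu_j/2)\le-4$ for some $t$ is at most $e^{-4}$.*

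**Proof:** We have $\mathbf E[e^{-Z_t}\mid\text{past}]\le e^{-(1-1/e)\mu_t}\le e^{-\mu_t/2}$. So $\exp\sum_{j\le t}(\mu_j/2-Z_j)$ is a nonnegative supermartingale that starts at 1. By the maximal inequality, it reaches $e^4$ with probability at most $e^{-4}$. □

**Lemma 8.** *Consider THIN$(h,q,R)$, and let $c_t$ be the total weight at the start of its round $t$.*

*(a) A given good candidate is deleted in a round having at least $h$ active honest players with probability at most $e^{-4}$.*

*(b) Let $A$ be a set of initial candidates that receives $v$ votes during THIN, and let $a_t$ be its remaining weight after $t-1$ rounds. Then*
$$\sum_{t\le R:\ c_t>0}\frac{a_{t+1}}{c_t}\le\frac{2(4a_1+v)}{qh}.$$

**Proof:** (a) Let $Z_t$ count the honest votes for the candidate $i$ in round $t$. Let $\mu_t=qhw_i/c_t$ while $i$ remains and at least $h$ honest players are active, and let $\mu_t=0$ afterwards. Dishonest votes can only raise a balance. So a deletion as described forces $\sum_{j\le t}(Z_j-\mu_j/2)<-4w_i\le-4$, and Lemma 7 applies.

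(b) The tolls that a candidate pays in the rounds it survives total at most its initial balance plus its votes. Summing over $A$ gives $\sum_tqh\,a_{t+1}/(2c_t)\le4a_1+v$. □

**Lemma 9.** *If $G>\beta n$, then the bad weight left after Step 2 is at most $G$.*

**Proof:** Let $b_t$ be the bad weight after $t-1$ rounds, and suppose $b_{R+1}>G$. Then $c_t\le b_t+G\le2b_t$ for all $t$. Only corrupted players vote for bad objects, and each has one vote. So Lemma 8(b) applies to the bad candidates with $4a_1+v\le4(1-\alpha)n$, and gives
$$\frac1R\sum_{t=1}^R\frac{b_{t+1}}{b_t}\le\frac{32(1-\alpha)}{\alpha s}.$$
Let $x=2+\frac\alpha{1-\alpha}\min\{\kappa,L\}$, so that $\Gamma(\kappa)=L/\log x$. Since $\min\{\kappa,\Gamma(\kappa)\}\ge\min\{\kappa,L\}/\log x$, the choice of $s$ gives
$$\frac{\alpha s}{32(1-\alpha)}\ge\frac x{\log x}\ge x^{1/3}.$$
By the inequality of arithmetic and geometric means,
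$$b_{R+1}\le b_1x^{-R/3}\le n2^{-L}=\beta n<G,$$
a contradiction. □

## 5 An Optimal Search Algorithm Under Static Corruption

Algorithm SIFT, shown in Figure 2, first uses THIN to make the candidates much less numerous than the honest players. It then maintains a candidate set $C$, a pool of players $P$, and a nominal count $h$ of the active honest players in $P$.

In each iteration the pool splits into random bins, and light bins are assigned to test the candidates. If very few candidates are confirmed, the number of honest players per candidate grows exponentially. Otherwise the algorithm finds a subpool in which $|P|/h$ is smaller by a constant. The two kinds of progress are counted separately, so $1/\alpha$ and $\Lambda$ add rather than multiply. Only the second kind can make a player probe repeatedly, which keeps $\Lambda$ out of the cost.

The assignment uses a fixed bipartite graph $\mathcal G(c,\delta)$ between $c$ candidates and $6c$ bins, supplied by Lemma 12. It limits the adversary's influence over which bin tests a given candidate. All ties and choices of matchings are resolved by a fixed public rule.

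> **Subroutine ATTEMPT$(\tau,B)$**, for integers $\tau\ge1$ and $1\le B\le n$:
>
> **1.** For $\tau$ rounds, probe a uniformly random object. In the first of these rounds, also post a uniformly random tag in $\{1,\dots,B\}$. Let $V$ be the set of players who vote in this step. Let $V'$ be the smallest of the $B$ tag classes of $V$. Let $V''$ consist of the first $\lfloor n/B\rfloor$ members of $V$, or all of them if there are fewer. Let $C$ be the set of votes of $V'\cup V''$.
>
> **2.** Run THIN$(n/\tau,\ 1,\ 80\tau)$ on $C$ with unit weights.
>
> **3.** Let $P$ be the set of all players and $h\leftarrow n/\tau$. While $C\ne\emptyset$, put $c=|C|$, $\lambda=h/(6c)$ and $\delta=2^{-\sqrt\lambda}$, and do the following.
> - **3.1** Each player of $P$ joins a uniformly random one of $6c$ bins and posts its choice. The $c$ smallest bins are the *reserve*. The next $2c$ are the *test bins*.
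> - **3.2** Take a maximal matching in $\mathcal G(c,\delta)$ between $C$ and the test bins. The members of each matched bin probe its candidate. Let $S$ be the set of candidates that get at least $\lambda/4$ votes from their own bins. Let $U$ be the set of unmatched candidates.
> - **3.3** Let $P_0$ be the union of the reserve. Let $P_1$ consist of the members of the bins matched to $S$ who did not vote in Step 3.2. If $|S|\ge\delta c$ and $|P_1|/|S|<|P_0|/c$, set $(P,h)\leftarrow(P_1,\lambda|S|)$. Otherwise set $(P,h)\leftarrow(P_0,\lambda c)$.
> - **3.4** If $|S|\ge\delta c$, *store* $S$. In either case set $C\leftarrow S\cup U$.
>
> **4.** From each stored set, probe 16 independent uniformly random objects. Then run ADVICE$(\tau)$.

**Figure 2.** *One attempt of Algorithm SIFT.*

Call a positive integer $B$ *admissible* if $B=1$ or $2B^2\le X$, and let $B_0$ be the largest admissible integer. Then $X<2(B_0+1)^2\le8B_0^2$, so by (1),
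$$\log^*n-\log^*B_0\le\Lambda+4.\tag{5}$$
Algorithm SIFT repeats ATTEMPT$(\lceil32Q_0\rceil,B_0)$ until done.

**Theorem 10.** *There is an algorithm that has both cost $O(Q)$ and time $O(Q+\Lambda)$ against static adversaries.*

Both bounds are optimal, by Theorems 2 and 4. The constants are large, and we have not tried to reduce them. When nearly all players are honest, the theorem improves the $O(1/\epsilon)$ bound of [5, Corollary 5].

**Corollary 11.** *If $m=n$ and $\alpha\ge1-n^{-\epsilon}$ with $1/\log n<\epsilon\le1$, then cost $O(1)$ and time $O(1+\log^*(1/\epsilon))$ are achievable against static adversaries.*

Indeed, here $Q=O(1)$ and $X\ge n^\epsilon$. With $y=\max\{n^\epsilon,1/\epsilon\}$ we have $n\le y^y\le2^{y^2}$, so (1) gives $\Lambda\le\log^*(1/\epsilon)+2$.

**Proof of Theorem 10:** By Lemma 13 and (5), an attempt takes $O(Q)$ probes per player and $O(Q+\Lambda)$ rounds. It remains to prove the following.

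*Claim A. Suppose that $\beta\tau>3$, or that $\tau\ge32Q_0$ and $B$ is admissible. Then, whatever happened earlier, a given honest player is active at the end of ATTEMPT$(\tau,B)$ with probability less than $0.1$.*

If $\beta\tau>3$, the player's own probes in Step 1 all fail with probability at most $e^{-3}$. Otherwise, note that $n/\tau\le\alpha n/2$, and exclude three events.

- The system is busy at the start, but Step 1 yields no good candidate. By Lemma 14, this has probability at most $e^{-4}$.
- The first good candidate is deleted in a busy round of Step 2. By Lemma 8(a), this has probability at most $e^{-4}$.
- Step 3 starts with a busy system and a good candidate, but the fractions of good objects in the stored sets sum to less than $\frac14$. By Lemma 15, this has probability at most $2^{-100}$.

Suppose none of these occurs. If the system is not busy after Step 2, then (4) applies. If it is busy, the fractions sum to at least $\frac14$, and the probes from the stored sets all fail with probability at most $e^{-16/4}$. The total is at most $3e^{-4}+2^{-100}<0.1$. □

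The graph we need is a standard disperser.

**Lemma 12.** *For every integer $c\ge1$ and every $0<\delta\le1$, there is a bipartite graph $\mathcal G(c,\delta)$ on $c$ candidates and $6c$ bins with the following properties. Each candidate has at most $28/\delta$ neighbors. Every maximal matching between the candidates and any set of $2c$ bins leaves fewer than $\delta c$ candidates unmatched.*

**Proof:** Let each candidate choose $\lceil27/\delta\rceil$ bins independently and uniformly. A given set of at least $\delta c$ candidates has all its neighbors in a given set of $5c$ bins with probability at most $(5/6)^{27c}<2^{-7c}$. There are at most $2^{7c}$ such pairs of sets. So in some graph, every set of at least $\delta c$ candidates has more than $5c$ neighbors.

Such a set has more than $c$ neighbors among any $2c$ bins, and a matching uses at most $c$ bins. It therefore cannot be the unmatched set of a maximal matching. □

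Call an iteration of Step 3 a *purge* if $|S|\ge\delta c$, and a *jump* otherwise. Let $\lambda_t$ be the value of $\lambda$ in iteration $t\ge1$. The next lemma holds in every execution.

**Lemma 13.** *An attempt has at most $8\tau$ purges and at most $\log^*n-\log^*B+3$ jumps, and $\lambda_t\ge B\,2^{100\tau+t}$ in every iteration $t$. The attempt lasts $O(\tau+\log^*n-\log^*B)$ rounds, and each honest player makes $O(\tau)$ probes in it.*

**Proof:** *Purges.* Let $r=|P|/h$, which is initially $\tau$. The average bin size is at most $r\lambda$. Let $y$ be the size of the largest test bin. The $3c$ largest bins have size at least $y$, so the other $3c$ have average size at most $2r\lambda-y$. Hence
$$|P_0|/c\le\min\{r\lambda,\ 2r\lambda-y\}.$$
In particular, a jump does not increase $r$. In a purge we also have $|P_1|/|S|\le y-\lambda/4$. The smaller of $|P_0|/c$ and $|P_1|/|S|$ is at most their mean, and so at most $(r-\frac18)\lambda$. Thus a purge lowers $r$ by at least $\frac18$. As $r\ge0$, there are at most $8\tau$ purges.

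*The values $\lambda_t$.* Step 1 gives $|C|\le\min\{n,2n/B\}$. We may assume that $C$ is nonempty after Step 2. Lemma 8(b), applied to all candidates, gives $\sum_tc_{t+1}/c_t\le10\tau$ in Step 2. By the inequality of means, that step shrinks $C$ by a factor of at least $8^{80\tau}$. Therefore
$$\lambda_1\ge B\,2^{240\tau}/(12\tau)\ge B\,2^{200\tau}.$$

By Lemma 12, $|U|<\delta c$. After a purge the new candidate set has size at most $\min\{c,2|S|\}$, so $\lambda_{t+1}\ge\lambda_t/12$. After a jump it has size less than $2\delta c$. So, if the loop continues,
$$\lambda_{t+1}\ge2^{\sqrt{\lambda_t}}\lambda_t/12,\tag{6}$$
which is at least $2\lambda_t$ when $\lambda_t\ge25$. By induction,
$$\lambda_t\ge\lambda_12^{t-1}24^{-8\tau}\ge B\,2^{100\tau+t}.$$

*Jumps.* Let $\lambda$ and $\lambda'$ be the values at two successive jumps. By (6) and the bound on purges,
$$\lambda'\ge2^{\sqrt\lambda}\,\lambda\,12^{-8\tau-1}\ge2^{\sqrt\lambda}.$$
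Hence $(\lambda')^{1/4}\ge2^{\lambda^{1/4}}$, and $\log^*(\lambda^{1/4})$ grows by at least 1 from one jump to the next. It is at least $\log^*B-2$ by (1). It is at most $\log^*n$ because $\lambda\le n$. This bounds the number of jumps.

*Rounds and probes.* An iteration takes two rounds. At most $8\tau$ sets are stored, so Steps 1, 2 and 4 take $O(\tau)$ rounds. A player who probes in a jump is outside the reserve and leaves $P$. Hence a player probes at most $8\tau+1$ times in Step 3. □

**Lemma 14.** *Let $\tau\ge32Q_0$ and $\beta\tau\le3$, and let $B$ be admissible. If the system is busy at the start of the attempt, then Step 1 yields a good candidate with probability at least $1-e^{-4}$.*

**Proof:** Each active honest player, independently, takes a given tag and votes with probability at least $(1-e^{-\beta\tau})/B\ge\beta\tau/(4B)$. If $B^2\le\beta n+1$, the probability that some tag class of $V$ has no honest member is at most
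$$B\exp\Big(-\frac{\alpha\beta n\tau}{8B}\Big)\le B\exp\Big(-\frac{4(\beta n+1)}B\Big)\le Be^{-4B}\le e^{-4}.$$
Outside this event $V'$ has an honest member, whose vote is good.

Now suppose $B^2>\beta n+1$. Then $B\ge2$, and $2B^2\le X$ gives both $1/(1-\alpha)\ge B^2\ge2B$ and $n\ge2B$. Hence $(1-\alpha)n+1\le n/B$. So $V''$ either equals $V$ or has more than $(1-\alpha)n$ members, and it has an honest member whenever $V$ does. By the calculation above with a single tag, $V$ has one with probability at least $1-e^{-4}$. □

The last lemma shows that the loop is very unlikely to end before the stored sets are rich in good objects.

**Lemma 15.** *Suppose that Step 3 starts with at least $n/\tau$ active honest players and a good candidate $g$. Let $\varphi_t$ be the fraction of good objects in $S$ if iteration $t$ is a purge, and 0 if it is a jump. Then $\sum_t\varphi_t\ge\frac14$ with probability at least $1-2^{-100}$.*

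**Proof:** Let $\theta_th$ be the number of active honest players in $P$ at the start of iteration $t$, so that $\theta_1\ge1$. Let $\eta_t=\lambda_t^{-1/8}$. By Lemma 13,
$$\sum_t2\eta_t\le2\sum_{t\ge1}2^{-(100+t)/8}<0.01.$$

Call a bin *deficient* if it has fewer than $(1-\eta_t)\theta_t\lambda_t$ honest members. Given the past, the number of its honest members is binomial with mean $\theta_t\lambda_t$, whatever the adversary posts. So if $\theta_t\ge\frac12$, a given bin is deficient with probability at most $p_t=\exp(-\lambda_t^{3/4}/8)$.

Call iteration $t$ *unlucky* if it starts with $\theta_t\ge\frac12$ and $g\in C$, and either more than $\eta_t\delta c$ bins are deficient or some neighbor of $g$ is deficient. By Markov's inequality and a union bound, this has conditional probability at most
$$\Big(\frac6{\eta_t\delta}+\frac{28}\delta\Big)p_t=(6\lambda_t^{1/8}+28)\,2^{\sqrt{\lambda_t}}\,e^{-\lambda_t^{3/4}/8}\le\frac1{\lambda_t}\le2^{-100-t},$$
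where we used $\lambda_t\ge2^{100}$. So with probability at least $1-2^{-100}$, no iteration is unlucky.

Suppose that no iteration is unlucky and that $\sum_t\varphi_t<\frac14$. We show by induction that $g$ stays in $C$ and that
$$\theta_t\ge1-\sum_{j<t}(2\eta_j+\varphi_j)\ge\tfrac12.$$
Assume this at the start of iteration $t$. If $g$ is unmatched, then $g\in U$. Otherwise its bin has at least $(1-\eta_t)\theta_t\lambda_t\ge\lambda_t/4$ honest members. They all vote for $g$, so $g\in S$.

The new pool comes from $N$ bins, where $N=c$ or $N=|S|\ge\delta c$, and the new value of $h$ is $\lambda_tN$. At most $\eta_tN$ of these bins are deficient. At most $\varphi_tN$ of them probed a good object, since reserve bins do not probe. All honest members of the other bins remain active and in the pool. Hence
$$\theta_{t+1}\ge(1-\eta_t-\varphi_t)(1-\eta_t)\theta_t\ge(1-2\eta_t-\varphi_t)\theta_t,$$
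which completes the induction.

Thus $C$ never becomes empty, contradicting Lemma 13. □

### 5.1 Unknown α and β

In [5], the variant that does not know $\alpha$ takes $O(Q_0\log n)$ rounds with high probability. For expected time, knowledge of $\alpha$ and $\beta$ can be dropped at no asymptotic loss.

**Theorem 16.** *There is an algorithm that knows only $n$ and $m$ and has time $O(Q+\Lambda)$ against static adversaries.*

**Proof:** For $\tau=1,2,4,\dots$, run ATTEMPT$(\tau,B_\tau)$, where $B_\tau$ is the least positive integer with $\log^*B_\tau\ge\log^*n-\tau$. By Lemma 13, this attempt lasts $O(\tau)$ rounds. If $\tau\ge\Lambda+4$, then $B_\tau\le B_0$ by (5), so $B_\tau$ is admissible.

By Claim A, every attempt with $\tau\ge\min\{4/\beta,\ 32Q_0+\Lambda+4\}$ fails with conditional probability less than $0.1$. The bounds on the lengths only double, so the expected time is $O(Q+\Lambda)$. □

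### 5.2 Posting only the results of probes

SIFT posts tags and bin numbers. Its time bound also holds under the narrowest reading of the model of [5], in which such posts are not allowed.

**Theorem 17.** *Time $O(Q+\Lambda)$ against static adversaries is achievable even if every active honest player must probe in every round and may post only the result of that probe.*

**Proof:** A player who would be idle probes again an object that it has found to be bad. It remains to encode the labels by probes.

Let $\tau=\lceil32Q_0\rceil$. We may assume that $Q=Q_0$ and $\beta(\tau+\Lambda)\le10^{-3}$, since otherwise random probing is fast enough. In particular $m\ge1/\beta\ge1000$. If $m<B_0$, replace Step 1 by taking all objects as candidates; there are fewer than $B_0\le n/B_0$ of them. Every label to be posted now lies in a range of size $N\le6m$.

Identify the objects with $\mathbb Z_m$. To post a label, a player probes and reports six uniformly random objects $x_1,\dots,x_6$. Its label is the number with base-$m$ digits $x_1+x_2$, $x_3+x_4$ and $x_5+x_6$, reduced modulo $N$. Tags are posted in this way before the $\tau$ probes of Step 1.

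A given digit arises from two bad objects with probability at least $(1-2\beta)/m$. So the player posts a given label and stays active with probability at least
$$\Big\lfloor\frac{m^3}N\Big\rfloor\Big(\frac{1-2\beta}m\Big)^3\ge\frac{1-7\beta}N.$$

The bounds on iterations and rounds in Lemma 13 are unaffected. The estimate $\beta\tau/(4B)$ in Lemma 14 still holds, since now $1-e^{-\beta\tau}\ge\beta\tau/2$.

In Lemma 15, call a bin deficient if it has fewer than $(1-\eta_t)(1-7\beta)\theta_t\lambda_t$ active honest members. The bound $p_t$ remains valid, and a bin that is not deficient still has at least $\lambda_t/4$ such members. The induction loses an additional $7\beta$ per iteration, for a total of at most $7\beta(8\tau+\Lambda+7)<0.07$. So $\theta_t\ge\frac12$ throughout, and Claim A follows as before. □

In Theorems 16 and 17 we bound the cost only by the time.

## 6 Conclusion and open problems

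For synchronous search with local testing and unit costs, the optimal expected individual cost is $\Theta(Q)$ under both kinds of corruption. Under static corruption it can be attained together with the optimal expected time $\Theta(Q+\Lambda)$. Under dynamic corruption the optimal expected time at cost $O(\kappa)$ is $\Theta(Q+\Gamma(\kappa))$ for every $\kappa\ge Q$.

Several questions remain. Can the optimal static cost and time be attained together when $\alpha$ and $\beta$ are unknown? What is the trade-off when only a small part of the adversary's budget may be spent after the execution starts? Finally, do the same bounds hold without local testing?
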